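# How Many Posterior Draws Does Bootstrap Calibration Need? Freezing of Importance Reweighting and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rate of a generalized posterior can be calibrated by reweighting one sample of $S$ posterior draws to represent many bootstrap posteriors. We determine what this procedure computes when $S$ and the dimension $d$ grow together, for smooth and possibly misspecified regression losses with $d$ up to nearly $\sqrt n$. There is a sharp threshold at which $2\log S$ equals an effective dimension. Below it, the estimated coverage still concentrates, but around a different curve, which we express through Lamperti's generalized arcsine law. This curve crosses the nominal level exactly once, and we prove that the resulting intervals are too wide at every nominal level. Far below the threshold, the selected rate no longer depends on the parameter of interest. Effective-sample-size safeguards detect the problem but must then refit the bootstrap posteriors. The exponential cost is avoidable. A paired statistic computed from the same matrix of losses calibrates the posterior whenever $S/\sqrt d\to\infty$, and no rule with the same input does so uniformly when $S=O(\sqrt d)$.

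## 1 Introduction

A generalized posterior replaces the log likelihood by a loss and multiplies it by a learning rate $\omega$ (Bissiri et al., 2016). The rate sets the width of credible intervals. Syring and Martin (2019) choose it so that bootstrap coverage is nominal, which requires a posterior for every resample.

Two recent methods avoid most of these fits. Both draw $S$ times from an original-data posterior and represent each bootstrap posterior by importance weights on those draws. Sugasawa (2026) uses Dirichlet resampling weights. The GPC-IRW procedure of Tanaka (2026a) uses multinomial weights, centers the criterion at the posterior median, and refits replicates whose importance weights look unreliable. Tanaka proves consistency of the computed criterion as the Monte Carlo budgets diverge, and nominal coverage when the numerical error vanishes. That theory does not say how large $S$ must be. Nor does it say what is computed otherwise, a matter complicated by the fact that the learning rate being tuned also controls the quality of the weights.

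We ask which learning rate a given number of draws selects, and how few draws could select the right one. Let $J$ and $V$ be the expected Hessian and the score covariance, let $\omega^\circ$ be the correct rate, and put $d_g=\omega^\circ\operatorname{tr}(J^{-1}V)$. There are three answers.

1. Reweighting finds $\omega^\circ$ when $2\log S\ge d_g$. Below this threshold, the estimated coverage converges to an explicit but incorrect curve, which additional bootstrap replicates do not repair (Theorem 1).
2. The incorrect curve has a unique root, which is always smaller than $\omega^\circ$. When $\log S=o(d_g)$, the root for equal-tailed 95% intervals is approximately $3.83\log S/\operatorname{tr}(J^{-1}V)$, whichever functional is being calibrated (Theorem 2).
3. The draws contain enough information for calibration if and only if $S/\sqrt d\to\infty$ (Theorems 3 and 4).

The exponential cost of importance sampling is well known. Bengtsson et al. (2008) establish weight collapse in high dimensions, and Chatterjee and Diaconis (2018) locate the required sample size at the exponential of a Kullback–Leibler divergence. These results anticipate the position of our threshold. They do not identify the limit of a criterion that shares one sample among many random targets, its root, or the direction of the error. Our description of the weights uses the freezing mechanism of the random energy model (Derrida, 1981; Ruelle, 1987; Ben Arous et al., 2005); see Levien and GrandPre (2026) for a recent use in learning. The link between normalized stable weights and the law of Lamperti (1958) is also classical (James et al., 2008).

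Our positive result belongs to the family of Bayesian infinitesimal jackknife methods (Giordano and Broderick, 2023), which Tanaka (2026b) applies to learning-rate selection. Deleting diagonal terms from a squared norm is a standard device (Chen and Qin, 2010), and square-root thresholds are known for quadratic functionals in regression (Kong and Valiant, 2018). To our knowledge, the number of posterior draws needed for calibration has not been determined before.

Section 2 describes calibration by reweighting, Section 3 gives the paired rule, and Section 4 states the theory. Section 5 evaluates the formulas and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Calibration by Importance Reweighting

Let $Y_1,\dots,Y_n$ be i.i.d., and let $\theta^\dagger\in\mathbb R^d$ minimize $\mathbb E\,\ell(\theta;Y)$. For a prior $p$ and observation weights $m$, define

$$\Pi_{\omega,m}(d\theta)\propto\exp\Big\{-\omega\sum_{i=1}^n m_i\ell(\theta;Y_i)\Big\}p(\theta)\,d\theta .$$

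The original-data posterior has $m=\mathbf 1$. Write $F_{\omega,m}$ for the posterior distribution function of a scalar $g(\theta)$, and $\check g(\omega)$ for the median of $F_{\omega,\mathbf 1}$.

Fix $0<\beta_L<1/2<\beta_U<1$ with $\beta_U-\beta_L=1-\alpha$. Let $c_n(\omega)$ be the probability that $g(\theta^\dagger)$ lies between these two quantiles of $F_{\omega,\mathbf 1}$. The exact bootstrap criterion is

$$c_n^*(\omega)=\mathbb P\{\beta_L\le F_{\omega,M}(\check g(\omega))\le\beta_U\mid Y_1,\dots,Y_n\}.$$

Here $M$ is either a vector of multinomial bootstrap counts or $n$ times a uniform Dirichlet vector; all results hold for both. An improper posterior counts as noncoverage.

Put $\psi=\nabla\ell(\theta^\dagger;Y)$, $V=\mathbb E\psi\psi^\top$, $J=\mathbb E\nabla^2\ell(\theta^\dagger;Y)$ and $\dot g=\nabla g(\theta^\dagger)$. With $z_\beta=\Phi^{-1}(\beta)$, the first-order target and coverage curve of Tanaka (2026a) are

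$$\omega^\circ=\frac{\dot g^\top J^{-1}\dot g}{\dot g^\top J^{-1}VJ^{-1}\dot g},\qquad H(\omega)=\Phi\Big(\frac{z_{\beta_U}}{\sqrt t}\Big)-\Phi\Big(\frac{z_{\beta_L}}{\sqrt t}\Big),\qquad t=\frac{\omega}{\omega^\circ}.$$

To compute the criterion, take independent draws $\theta^{(1)},\dots,\theta^{(S)}$ from $\Pi_{\omega_{\rm ref},\mathbf 1}$ and form the loss matrix $L_{si}=\ell(\theta^{(s)};Y_i)$. For independent copies $M^{(1)},\dots,M^{(B)}$ of $M$, define normalized weights and estimates by

$$\varpi_{sb}\propto\exp\Big\{-\sum_i(\omega M_i^{(b)}-\omega_{\rm ref})L_{si}\Big\},\qquad \widehat F_b=\sum_s\varpi_{sb}\,\mathbb I\{g(\theta^{(s)})\le\check g_S\},$$

$$\widehat c(\omega,\omega_{\rm ref})=\frac1B\sum_{b=1}^B\mathbb I\{\beta_L\le\widehat F_b\le\beta_U\}.$$

The center $\check g_S$ is the sample median of $g$ over $S$ draws at rate $\omega$. These are the reference draws when $\omega_{\rm ref}=\omega$. Otherwise we grant the procedure a separate sample for this purpose.

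GPC-IRW adds two diagnostics. The *refresh rule* draws a new reference sample at $\omega$ when the weights for $m=\mathbf 1$ have effective sample size below $\zeta_0S$, where $\zeta_0\in(0,1)$ is fixed. The *replicate safeguard* accepts $\widehat F_b$ only if $\mathrm{ESS}_b=1/\sum_s\varpi_{sb}^2$ is at least a fixed $E_{\min}>1$. It also requires $\widehat F_b$ to be separated from both cutoffs by a fixed multiple of a standard error, which is at most $\mathrm{ESS}_b^{-1/2}$. A rejected replicate needs its own posterior sample, new or cached. Thus $\widehat c$ is the criterion computed without the replicate safeguard.

## 3 Proposed Procedure

The following rule uses the same input as $\widehat c$, namely the loss matrix and the values $g(\theta^{(s)})$. Let $L_{s\cdot}\in\mathbb R^n$ denote row $s$.

**Algorithm 1 (Paired calibration).**

1. Put $N=\lfloor S/2\rfloor\ge2$. For $j=1,\dots,N$, compute
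$$D_j=\tfrac12\,\omega_{\rm ref}\operatorname{sgn}\{g(\theta^{(2j-1)})-g(\theta^{(2j)})\}\,(L_{2j-1,\cdot}-L_{2j,\cdot}).$$
2. Compute
$$U=\frac{\big|\sum_jD_j\big|^2-\sum_j|D_j|^2}{N(N-1)}.$$
Set $\widehat\omega=\omega_{\rm ref}/(\pi U)$ if $U>0$, and $\widehat\omega=\omega_{\rm ref}$ otherwise.
3. Let $\widehat q_\beta$ be the sample quantiles of the $g(\theta^{(s)})$. Report the interval with endpoints
$$\widehat q_{1/2}+(\omega_{\rm ref}/\widehat\omega)^{1/2}(\widehat q_\beta-\widehat q_{1/2}),\qquad\beta\in\{\beta_L,\beta_U\}.$$

Computing $\widehat\omega$ takes $O(Sn)$ operations. The mean $\mu$ of $D_j$ is twice the gradient, at $m=\mathbf 1$, of $\int F_{\omega_{\rm ref},m}\,dF_{\omega_{\rm ref},\mathbf 1}$. It therefore measures how the posterior distribution function responds to a small change in the observation weights. Because the sign has square one, the Monte Carlo error can be described without regularity conditions.

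**Proposition 1 (Moments of the paired statistic).** *Condition on the data. Suppose that, under the reference posterior, $g(\theta)$ has a continuous distribution and $\omega_{\rm ref}L_{1\cdot}$ has a finite covariance matrix $\mathcal K$. Then*

$$\mathbb EU=|\mu|^2,\qquad \operatorname{Var}U\le\frac{2\mu^\top\mathcal K\mu}{N}+\frac{\operatorname{tr}\mathcal K^2}{2N(N-1)}.$$

*The plug-in estimate $|N^{-1}\sum_jD_j|^2$ has bias $(\tfrac12\operatorname{tr}\mathcal K-|\mu|^2)/N$.*

## 4 Theoretical Properties

### 4.1 Exact population and bootstrap coverage

The model, the search interval $\Omega=[\underline\omega,\overline\omega]$ and the budgets may depend on $n$. The constant $C_0$ does not.

**Assumption 1 (Smooth regression loss).** We have $Y=(x,y)$ and $\ell(\theta;Y)=\varphi(x^\top\theta,y)$, where $\varphi(\cdot,y)$ is convex with second and third derivatives bounded by $C_0$. Moreover, $\mathbb E\psi=0$ and

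$$\sup_{|u|=1}\mathbb Ee^{(u^\top x)^2/C_0}\le2,\qquad \mathbb E\,\varphi'(x^\top\theta^\dagger,y)^8\le C_0,\qquad J,V\succeq I/C_0 .$$

The prior is positive, differentiable and log-concave, possibly improper, with $|\nabla\log p(\theta)|\le C_0(\sqrt d+|\theta-\theta^\dagger|)$. The functional is $g(\theta)=\dot g^\top\theta$ with $\dot g\ne0$.

**Assumption 2 (Dimension and budgets).** We have $[\omega^\circ/2,2\omega^\circ]\subset\Omega\subset(0,C_0]$ and

$$d,S,B\to\infty,\qquad \log S\le C_0d,\qquad d^2\log^3n=o(n\underline\omega).$$

The squared-error, pseudo-Huber and logistic losses are included, and no working model needs to be correct. The assumptions imply $\omega^\circ\asymp1$ and $d_g\asymp d$. If $V\propto J$, then $d_g=d$.

**Proposition 2 (Exact criteria and refreshing).** *Suppose Assumptions 1 and 2 hold.*

*(i) $\sup_\Omega|c_n-H|\to0$ and $\sup_\Omega|c_n^*-H|=o_{\mathbb P}(1)$.*

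*(ii) Fix $u>0$. With probability tending to one, uniformly in $\omega_{\rm ref}\in\Omega$, the refresh rule is triggered by every $\omega$ with $|\omega/\omega_{\rm ref}-1|\ge u$.*

By part (i), any failure of calibration in this regime is computational. By part (ii), a search whose steps are bounded away from zero works with $\omega_{\rm ref}=\omega$.

### 4.2 Limit of the computed criterion

For $0<a<1$, let $T_1,T_2$ be independent with $\mathbb Ee^{-uT_j}=e^{-u^a}$, and put $W_a=a\log(T_1/T_2)$. By Lamperti (1958), $W_a$ has density

$$\frac{\sin\pi a}{2\pi a\,(\cosh x+\cos\pi a)},\qquad x\in\mathbb R.\tag{1}$$

Its weak limits at the endpoints are $W_1=0$ and a standard logistic variable $W_0$. For an independent $\zeta\sim N(0,1)$ and $\sigma\ge0$, define

$$\Psi(a,\sigma)=\mathbb P\{a\operatorname{logit}\beta_L\le\operatorname{logit}\Phi(\sigma\zeta)+W_a\le a\operatorname{logit}\beta_U\}.$$

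In particular, $\Psi(1,\sqrt t)=H(\omega)$ and $\Psi(0,\sigma)=0$.

Write $\varrho=\omega/\omega_{\rm ref}$ and $\tau_a=1+a(\varrho-1)$, and set

$$I_n(a)=\frac{a^2\varrho\,t\,d_g}{2\tau_a^2}+\frac d2\big(\tau_a^{-1}-1+\log\tau_a\big),\qquad a_n=\sup\{a\in[0,1]:I_n(a)\le\log S\}.\tag{2}$$

Consider the geometric path from the reference posterior at $a=0$ to a bootstrap posterior at $a=1$. The quantity $I_n(a)$ approximates the Kullback–Leibler divergence from the reference along this path, and $a_n$ is the point that $S$ draws can reach.

**Theorem 1 (Limit of the computed criterion).** *Suppose Assumptions 1 and 2 hold. Let $\mathcal R$ consist of the pairs $(\omega,\omega_{\rm ref})\in\Omega^2$ whose entries are equal or are both at least $1/C_0$. For every $u>0$,*

$$\sup_{\mathcal R}\ \mathbb P\Big\{\Big|\widehat c(\omega,\omega_{\rm ref})-\Psi\Big(a_n,\,a_n\sqrt{\varrho t/\tau_{a_n}}\Big)\Big|>u\ \Big|\ Y_1,\dots,Y_n,M^{(1)},\dots,M^{(B)}\Big\}=o_{\mathbb P}(1).$$

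The theorem covers both sides of the threshold and the critical window. Tempering the reference changes only the exponent. The minimum of $I_n(1)$ over $\varrho$ is $\frac d2\log(1+td_g/d)$, attained at $\varrho=1+td_g/d$. If $V\propto J$ and $\omega=\omega^\circ$, the best reference rate is therefore $\omega^\circ/2$, and it lowers the threshold from $e^{d/2}$ to $2^{d/2}$ draws.

**Corollary 1 (Behavior of the replicate safeguard).** *In the setting of Theorem 1, take a sequence of pairs in $\mathcal R$ with $a_n\to a$. If $a=1$, the fraction of replicates accepted from the reference sample tends to one in probability. If $a<1$, this fraction is at most*

$$\frac{\mathcal E(a)-1}{E_{\min}-1}+o_{\mathbb P}(1),\qquad \mathcal E(a)=1+\frac a2\left\{\frac{\Gamma((1-a)/2)}{\Gamma(1-a/2)}\right\}^2,$$

*where $\mathcal E(a)$ is the mean of the limiting law of $\mathrm{ESS}_b$.*

### 4.3 The selected learning rate

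Now take $\omega_{\rm ref}=\omega$ and put $\lambda=2\log S/d_g$. The curve in Theorem 1 becomes

$$H_S(\omega)=\begin{cases}H(\omega),&t\le\lambda,\\[2pt] \Psi\big(\sqrt{\lambda/t},\ \sqrt\lambda\big),&t>\lambda.\end{cases}$$

Beyond $t=\lambda$, the second argument of $\Psi$, which carries the bootstrap variation, is frozen. Any further fall in estimated coverage comes from degeneration of the weights. The refresh rule cannot see this, since its effective sample size equals $S$.

Freezing suppresses true bootstrap variation, whereas degeneration adds artificial variation. The next theorem shows that the second effect determines the direction of the error at every nominal level. Let $a_*\in(0,1)$ be the unique solution of $\Psi(a_*,0)=1-\alpha$.

**Theorem 2 (The selected rate is conservative).** *The equation $H_S(\omega)=1-\alpha$ has a unique positive solution $\omega_S$. The ratio $\omega_S/\omega^\circ$ is a continuous function of $\lambda$.*

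*(i) If $\lambda\ge1$, then $\omega_S=\omega^\circ$. If $\lambda<1$, then*

$$\lambda<\omega_S/\omega^\circ<\min\{1,\lambda/a_*^2\}.$$

*(ii) As $\lambda\to0$,*

$$\omega_S\sim\frac{2\log S}{a_*^2\operatorname{tr}(J^{-1}V)}.\tag{3}$$

*(iii) Suppose Assumptions 1 and 2 hold. Consider any adaptive search in $\Omega$ that makes a bounded number of evaluations, each with a fresh reference sample at the candidate rate. For every $u>0$ there is $\epsilon_{\rm tol}>0$ such that, with probability tending to one, every evaluated $\omega$ with $|\widehat c(\omega,\omega)-(1-\alpha)|\le\epsilon_{\rm tol}$ satisfies $|\omega/\omega_S-1|\le u$. If $\omega_S\in\Omega$, then $\widehat c(\omega_S,\omega_S)\to1-\alpha$ in probability.*

When $\limsup\lambda<1$ and $\omega_S\in\Omega$, the true coverage $H(\omega_S)+o(1)$ thus exceeds the reported coverage. The interval is too long by the factor $(\omega^\circ/\omega_S)^{1/2}$. The right side of (3) does not involve $g$. Assumption 2 allows $\Omega$ to contain this rate when $d^3\log^3n=o(n\log S)$.

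### 4.4 The minimal number of draws

**Theorem 3 (Validity of paired calibration).** *Suppose Assumptions 1 and 2 hold, $\omega_{\rm ref}\in\Omega$ is bounded away from zero, and $S/\sqrt d\to\infty$. Then $\widehat\omega/\omega^\circ\to1$ in probability, and the interval of Algorithm 1 has coverage tending to $1-\alpha$.*

The proof shows that $\operatorname{tr}\mathcal K\asymp d$. By Proposition 1, keeping the diagonal terms would therefore leave a bias of order $d/S$.

Call a rule *draw-based* if it sees the data only through $(L_{si})$ and $(g(\theta^{(s)}))$ for $S$ draws from original-data posteriors. It may randomize and may choose the learning rate of each new draw adaptively. This class contains reweighting with any truncation or smoothing of the weights, and infinitesimal jackknife rules computed from posterior covariances of $g$ with the losses.

**Theorem 4 (Lower bound).** *Fix $\varsigma>1$. Let $d\to\infty$, $d^2\log^3n=o(n)$ and $S=O(\sqrt d)$. Take the squared-error loss, the flat prior and $g(\theta)=\theta_1$. There are classes $\mathcal P_n$ of distributions, satisfying Assumption 1 with a common constant, such that every draw-based rule $\widetilde\omega$ obeys*

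$$\sup_{P\in\mathcal P_n}\mathbb P\{\widetilde\omega/\omega^\circ\notin(1/\varsigma,\varsigma)\}\ge\tfrac14\exp(-CS^2/d)-o(1),$$

*where $C$ is an absolute constant.*

The bound does not apply to rules that differentiate the loss or sample bootstrap posteriors directly.

## 5 Numerical Illustration

For equal-tailed 95% intervals, integrating (1) shows that $a_*$ solves

$$\frac1{\pi a}\arctan\frac{\sin\pi a}{39^a+\cos\pi a}=0.025 .$$

Hence $a_*\approx0.723$, and the constant in (3) is $2/a_*^2\approx3.83$.

Tanaka (2026a) uses $S=5{,}000$ and $E_{\min}=100$. The threshold for this budget is $d_g\approx17$, while the examples in that paper have at most five parameters. The table shows what the limit formulas give for larger problems.

| $d_g$ | Index $a$ at $\omega^\circ$ | Mean ESS $\mathcal E(a)$ | Bound on accepted fraction | Length ratio without the safeguard |
|---|---|---|---|---|
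| 68 | 0.50 | 3.2 | 0.023 | between 1.4 and 2.0 |
| 272 | 0.25 | 1.6 | 0.006 | between 2.8 and 4.0 |

These are evaluations of asymptotic formulas, not simulation results. Extreme-value limits are approached slowly, so the finite-sample transition may be gradual.

## 6 Conclusion

Reweighting one posterior sample across bootstrap resamples recovers the calibration target when $2\log S$ reaches the effective dimension. With fewer draws it selects a smaller rate, determined by the Monte Carlo budget, and reports nominal coverage for intervals that are too wide. This gives a theoretical reason to use replicate-level safeguards and identifies when they force refitting. The same loss matrix suffices for calibration once $S$ is of larger order than $\sqrt d$, and that order is optimal.

Our results assume independent draws and smooth regression losses. The paired rule recovers the first-order target and is not claimed to reproduce the finite-sample bootstrap criterion. Markov chain output and non-smooth losses remain open.

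# Supplementary Material

## A Proofs

Constants $c,C>0$ do not depend on $n$. We write $\epsilon$ for a sufficiently large constant multiple of $d\log n/\sqrt{n\underline\omega}$, so that $\epsilon^2\log d\to0$. The standard normal density on $\mathbb R^k$ is $\phi_k$.

### A.1 Preliminary expansions

Define $\bar\theta=\theta^\dagger-n^{-1}J^{-1}\sum_i\psi_i$ and

$$\xi=\sqrt{n\omega_{\rm ref}}\,J^{1/2}(\theta-\bar\theta),\qquad e=\frac{J^{-1/2}\dot g}{|J^{-1/2}\dot g|},\qquad Z(m)=-\sqrt{\frac{\omega^\circ}{n}}\,J^{-1/2}\sum_i(m_i-1)\psi_i .$$

Then $g(\theta)-g(\bar\theta)$ is a positive multiple of $e^\top\xi$. The matrix $\Sigma=\omega^\circ J^{-1/2}VJ^{-1/2}$ has bounded norm, $e^\top\Sigma e=1$ and $\operatorname{tr}\Sigma=d_g$. Write $Z_b=Z(M^{(b)})$.

**Lemma A.1.** *With probability tending to one, for $m\in\{\mathbf 1,M^{(1)}\}$, all $\omega_{\rm ref}\in\Omega$ and all $\xi$,*

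$$\Big|\nabla_\xi\Big\{\omega_{\rm ref}\sum_im_i\ell(\theta;Y_i)\Big\}-\xi+\sqrt{\frac{\omega_{\rm ref}}{\omega^\circ}}\,Z(m)\Big|+|\nabla_\xi\log p|\le\epsilon\Big(1+\frac{|\xi|^2}d\Big).\tag{A.1}$$

*Moreover, $(e^\top Z_1,e^\top Z_2)\rightsquigarrow N(0,I_2)$ and, in probability,*

$$|Z_1|^2/d_g\to1,\qquad Z_1^\top Z_2/d_g\to0,\qquad\Big\|n^{-1}\sum_i\psi_i\psi_i^\top-V\Big\|\to0.\tag{A.2}$$

*Proof.* For both weighting schemes, $\max_iM_i\le2\log n$ with probability tending to one, and $n^{-1}\sum_i(M_i^{(b)}-1)(M_i^{(b')}-1)\to\mathbb I\{b=b'\}$ in probability. Condition on such weights, which are independent of the data.

The Cauchy–Schwarz inequality gives $\mathbb E|\psi|^4\le Cd^2$ and $\mathbb E(u^\top\psi)^4\le C$ for unit $u$. Lyapunov's theorem gives the normal limit. The variable $Z_b^\top Z_{b'}$ has mean $d_g(\mathbb I\{b=b'\}+o(1))$ and variance at most $C(d+d^2\log^4n/n)=o(d^2)$. This proves the first two limits in (A.2). The same calculation with $1$ in place of $M_i-1$ gives $n|\bar\theta-\theta^\dagger|^2\le Cd$ with probability tending to one. The third limit holds because the expected squared Frobenius norm is at most $Cd^2/n$.

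Put $\varphi_i''=\varphi''(x_i^\top\theta^\dagger,y_i)$. With probability tending to one,

$$\Big\|\sum_im_i\varphi_i''x_ix_i^\top-nJ\Big\|\le C\sqrt{nd}\log n,\qquad\sup_{|u|=1}\sum_i(u^\top x_i)^4\le Cn.\tag{A.3}$$

The first bound follows from $\sum_im_i=n$, Bernstein's inequality and a $1/4$-net of the sphere. For the second, $|u^\top x_i|$ is stochastically dominated by $C(1+|\zeta|)$ with $\zeta$ standard normal. Gaussian concentration therefore bounds $\{\sum_i(u^\top x_i)^4\}^{1/4}$ by $C(n^{1/4}+r)$ with probability at least $1-e^{-r^2}$. Take $r=2\sqrt d$, use a $1/2$-net, and recall that $d^2\le n$ eventually.

Let $\Delta=\theta-\theta^\dagger$. Taylor's theorem, Hölder's inequality and (A.3) give

$$\Big|\sum_im_i\nabla\ell(\theta;Y_i)-\sum_i(m_i-1)\psi_i-nJ(\theta-\bar\theta)\Big|\le C\log n\,(\sqrt{nd}\,|\Delta|+n|\Delta|^2).$$

Multiply by $\sqrt{\omega_{\rm ref}/n}\,J^{-1/2}$ and use $n|\Delta|^2\le C(d+|\xi|^2/\omega_{\rm ref})$. Together with the condition on the prior, this proves (A.1). ∎

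**Lemma A.2.** *Let $\mathcal U$ be convex with $|\nabla\mathcal U(\xi)-\xi|\le\epsilon(1+|\xi|^2/d)$. For large $n$, the law $\Pi\propto e^{-\mathcal U}$ is proper and satisfies*

$$\Pi(|\xi|>R\sqrt d)\le C^de^{-Rd/8}\quad(R\ge1),\qquad\int|\xi|^4d\Pi\le Cd^2,\qquad\mathcal W_2(\Pi,N(0,I))\le C\epsilon,$$

*where $\mathcal W_2$ is the quadratic Wasserstein distance.*

*Proof.* Normalize $\mathcal U(0)=0$. On $|\xi|\le2\sqrt d$ we have $|\mathcal U-|\xi|^2/2|\le10\epsilon\sqrt d$, so $\int e^{-\mathcal U}\ge1$. Convexity gives $\mathcal U(\xi)\ge\sqrt d\,|\xi|/4$ for $|\xi|\ge\sqrt d$. Since $\int e^{-\sqrt d|\xi|/8}d\xi\le C^d$, the tail and moment bounds follow. Talagrand's inequality and the Gaussian log-Sobolev inequality give $\mathcal W_2^2\le\int|\nabla\mathcal U-\xi|^2d\Pi\le C\epsilon^2$; compare Kasprzak et al. (2022). ∎

We record a consequence. Take $R$ to be a large constant and restrict attention to the ball $|\xi|\le R\sqrt d$. By (A.1), the reference density and the log importance ratio there have the forms

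$$\phi_d(\xi)e^{\delta_0(\xi)}\qquad\text{and}\qquad h^\top\xi-\tfrac\gamma2|\xi|^2+\delta_1(\xi),\qquad h=\sqrt{\varrho t}\,Z_b,\quad\gamma=\varrho-1,\tag{A.4}$$

with $\delta_0,\delta_1$ being $\epsilon$-Lipschitz, for pairs in $\mathcal R$. Extend both functions to $\mathbb R^d$ by projecting their argument onto the ball, and renormalize the density.

By Lemma A.2 and Gaussian concentration, the original and modified laws both give the exterior of the ball mass $o(e^{-C_0d})=o(1/S)$. They agree conditionally on the ball, so all $S$ draws can be coupled to agree with probability tending to one. For statements about the draws, we may thus assume that (A.4) holds on all of $\mathbb R^d$.

### A.2 Proof of Proposition 1

The $D_j$ are i.i.d., and $\mathbb ED_jD_j^\top=\mathcal K/2$. Their covariance $\mathcal K_0$ therefore satisfies $0\preceq\mathcal K_0\preceq\mathcal K/2$. The statistic $U$ averages $D_j^\top D_l$ over $j\ne l$, so it is unbiased. Expanding about $\mu$ gives

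$$\operatorname{Var}U=\frac{4\mu^\top\mathcal K_0\mu}{N}+\frac{2\operatorname{tr}\mathcal K_0^2}{N(N-1)}.$$

The plug-in bias is $\operatorname{tr}\mathcal K_0/N$. For later use, symmetry within a pair gives

$$\mu=\operatorname{Cov}\{2F_{\omega_{\rm ref},\mathbf 1}(g(\theta^{(1)}))-1,\ \omega_{\rm ref}L_{1\cdot}\}.\tag{A.5}$$

∎

### A.3 Proof of Proposition 2

(i) Take $\omega_{\rm ref}=\omega$. Apply Lemma A.2 to $\xi$ under the original posterior and to $\xi-\sqrt tZ(M)$ under the bootstrap posterior. Uniformly on $\Omega$, the posterior $\beta$-quantile of $e^\top\xi$ is $z_\beta+o_{\mathbb P}(1)$, and

$$F_{\omega,M}(\check g(\omega))=\Phi(-\sqrt t\,e^\top Z(M))+o_{\mathbb P}(1).$$

At $\theta^\dagger$, the coordinate $e^\top\xi$ equals $\sqrt t$ times an asymptotically standard normal variable that does not depend on $\omega$. The joint normal limit in Lemma A.1 implies that the conditional law of $e^\top Z(M)$ tends to $N(0,1)$ in probability. Since $z_{\beta_L}$ and $z_{\beta_U}$ are nonzero, the errors change the cutoffs by factors $1+o_{\mathbb P}(1)$. Both conclusions follow, uniformly even as $t\to0$.

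(ii) Suppose the effective sample size is at least $\zeta_0S$. By the Paley–Zygmund inequality, at least $\zeta_0S/4$ weights exceed half their average. At most $\zeta_0S/8$ exceed $8/\zeta_0$ times their average. Hence a fraction $\zeta_0/8$ of the values $\omega_{\rm ref}\sum_iL_{si}$ lies in an interval of length $u^{-1}\log(16/\zeta_0)$.

By (A.1), (A.4) and Gaussian concentration, each such value is distributed as a constant plus $\chi_d^2/2+o_{\mathbb P}(1)$. Its law gives mass $o(1)$ to every interval of that length. The Dvoretzky–Kiefer–Wolfowitz inequality transfers this property to the empirical law, so the supposition has probability tending to zero. ∎

### A.4 The extreme importance weights

Let $k=d-1$. Take $S$ independent points with density $\phi_ke^{\delta_0}$ and weights

$$w\propto e^{Q+\delta_1},\qquad Q(\xi)=h^\top\xi-\tfrac\gamma2|\xi|^2,$$

where $\delta_0,\delta_1$ are $\epsilon$-Lipschitz and $1+\gamma\asymp1$. Fix $a_+>1$ so that $\tau_a=1+a\gamma\asymp1$ on $[0,a_+]$.

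Tilting $\mathcal N_0=N(0,I_k)$ by $e^{aQ}$ gives $\mathcal N_a=N(ah/\tau_a,I_k/\tau_a)$. Put $\kappa(a)=\log\int e^{aQ}d\mathcal N_0$ and $v=|h|^2+k\gamma^2$. Direct calculation gives

$$I(a):=a\kappa'(a)-\kappa(a)=\frac{a^2|h|^2}{2\tau_a^2}+\frac k2(\tau_a^{-1}-1+\log\tau_a),\qquad \kappa''(a)=\frac{|h|^2}{\tau_a^3}+\frac{k\gamma^2}{2\tau_a^2}.\tag{A.6}$$

Thus $I'(a)=a\kappa''(a)\asymp av$ and $I(a)\asymp a^2v$. Let $\hat a=\sup\{a\in[0,a_+]:I(a)\le\log S\}$.

**Lemma A.3.** *Suppose $\hat a\to a$.*

*(i) If $0<a\le1$, the weights can be scaled so that, for every $x>0$, $S\,\mathbb P(w>x)\to x^{-a}/a$. If $a<1$, also $S\,\mathbb E[w;w\le x]\to x^{1-a}/(1-a)$.*

*(ii) In case (i), let $w'$ be a second such weight on the same points, with the same limit $a$. If the means of the two tilted laws $\mathcal N_{\hat a}$ are at least $c\sqrt{\log S}$ apart, then $S\,\mathbb P(w>x,w'>x)\to0$.*

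*(iii) The largest normalized weight tends in probability to zero if $a\ge1$, and to one if $a=0$.*

*Proof.* (i) Here $I(\hat a)=\log S$ and $\nu^2:=\kappa''(\hat a)\asymp\log S$. Under $\mathcal N_{\hat a}$, the variable $Q-\kappa'(\hat a)$ is distributed as

$$b^\top\zeta-\tfrac{\gamma'}2(|\zeta|^2-k),\qquad b=h/\tau_{\hat a}^{3/2},\quad\gamma'=\gamma/\tau_{\hat a},\quad\zeta\sim N(0,I_k).$$

After rotating $b$ to have equal entries, this is a sum of $k$ i.i.d. variables of bounded kurtosis. Divided by $\nu$, it is therefore asymptotically standard normal. Its characteristic function has modulus

$$(1+\gamma'^2u^2)^{-k/4}\exp\Big\{-\frac{|b|^2u^2}{2(1+\gamma'^2u^2)}\Big\}.$$

This is at most $e^{-\nu^2u^2/4}$ when $|\gamma'u|\le1$, and at most $2e^{-\nu^2/(4\gamma'^2)}/(1+\gamma'^2u^2)$ otherwise. Since $\nu^2\ge k\gamma'^2/2$, Fourier inversion shows that the standardized density converges uniformly to $\phi_1$.

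Let $\bar\delta_j$ be the mean of $\delta_j$ under $\mathcal N_{\hat a}$, and put $\tilde\delta_j=\delta_j-\bar\delta_j$. Because $\int e^{\delta_0}d\mathcal N_0=1$, Jensen's inequality and Gaussian concentration give $|\int\delta_0\,d\mathcal N_0|\le\epsilon^2/2$. Also $\mathcal W_2(\mathcal N_{\hat a},\mathcal N_0)\le C\sqrt v$. Hence

$$|\bar\delta_0|\le\epsilon^2/2+C\epsilon\sqrt v.\tag{A.7}$$

Set

$$y_0=\{\bar\delta_0-\log(\nu\sqrt{2\pi})\}/\hat a=o(\nu),\qquad G=Q-\kappa'(\hat a)-y_0,$$

and scale the weights so that $w=e^{G+\tilde\delta_1}$. We have $d\mathcal N_0/d\mathcal N_{\hat a}=S^{-1}e^{-\hat a(Q-\kappa'(\hat a))}$. For any nonnegative function $f$ of the point, it follows that

$$S\,\mathbb Ef=\nu\sqrt{2\pi}\int f\,w^{-\hat a}\,e^{\tilde\delta_0+\hat a\tilde\delta_1}\,d\mathcal N_{\hat a}.\tag{A.8}$$

Take $f=\mathbb I\{w>x\}$ or, when $a<1$, $f=w\,\mathbb I\{w\le x\}$. In both cases $fw^{-\hat a}$ is bounded. Put $\epsilon'=(\epsilon^2\log d)^{1/4}\to0$. By Gaussian concentration and the Cauchy–Schwarz inequality, the event $|\tilde\delta_0|+|\tilde\delta_1|>\epsilon'$ contributes at most $C\nu e^{-c\epsilon'^2/\epsilon^2}$. This tends to zero because $\nu\le C\sqrt d$.

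Off this event, the integrand is squeezed, up to factors $e^{\pm C\epsilon'}$, between the functions $e^{-\hat aG}\mathbb I\{G>\log x\pm\epsilon'\}$ in the first case, and between $e^{(1-\hat a)G}\mathbb I\{G\le\log x\mp\epsilon'\}$ in the second. These functions are bounded, so the exceptional event is negligible for them too. The density of $G$ under $\mathcal N_{\hat a}$, multiplied by $\nu\sqrt{2\pi}$, is bounded and tends pointwise to one. Dominated convergence proves (i).

(ii) Split $\mathbb R^k$ along the hyperplane bisecting the two means. Each tilted law gives the far half-space mass at most $S^{-c}$. By (A.8) and the Cauchy–Schwarz inequality, $S$ times the probability that a point lies in that half-space and has the corresponding weight above $x$ is at most $C\nu S^{-c/2}\to0$. Adding the two bounds proves (ii).

(iii) The tail limit in (i) implies that the point process of the weights converges to a Poisson process with intensity $x^{-1-a}dx$ (Resnick, 1987, Proposition 3.21). If $a=1$, the limiting points have a finite maximum and an infinite sum. The largest normalized weight therefore tends to zero.

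If $a>1$, then (A.6) gives $I(1)\le(1-2c)\log S$ and $v\le C\log S$. Scale $w$ to have mean one. The law obtained by weighting with $w$ is proportional to $e^{\delta_0+\delta_1}\mathcal N_1$, so it is within $o(1)$ of $\mathcal N_1$ in total variation. Under this law, (A.7) with $\mathcal N_1$ in place of $\mathcal N_{\hat a}$ gives $\log w=I(1)+O_{\mathbb P}(1+\sqrt v)$. Thus $\mathbb E[w;w>S^{1-c}]\to0$. The average of $w_s\mathbb I\{w_s\le S^{1-c}\}$ has mean tending to one and variance at most $S^{-c}$. Hence $\sum_sw_s/S\to1$ and $\max_sw_s/S\to0$ in probability.

If $a=0$, apply (i) to the weights $w^{2\hat a}$, which have the same form and index $1/2$. The ratio of their sum to their maximum is tight. The ratio of their second largest value to their maximum has a limit that is almost surely below one. Raising them to the power $1/(2\hat a)\to\infty$ makes the maximum dominate. ∎

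### A.5 Proofs of Theorem 1 and Corollary 1

*Reduction to deterministic sequences.* By Lemma A.1 and Markov's inequality, there are events of probability tending to one on which the following hold with deterministic $o(1)$ errors:

- (A.1) holds for $m=\mathbf 1$.
- All but a vanishing fraction of pairs of replicates satisfy (A.1) and the first two relations in (A.2).
- The empirical distribution of the $e^\top Z_b$ tends to $N(0,1)$.

It suffices to prove convergence along any sequence of realizations in these events and any sequence of pairs in $\mathcal R$. Passing to subsequences, assume that $t$, $\varrho$ and $a_n$ converge, the last to $a$. Consider a replicate with these properties for which $e^\top Z_b\to z$.

*Separation of the coordinate of interest.* Write $\xi_s=(\eta_s,\xi_s^\perp)$ with $\eta_s=e^\top\xi_s$, and put $h_1=e^\top h$. Factor the importance ratio as $w_sf_s$, where $w_s$ is its value at $(0,\xi_s^\perp)$. By (A.4),

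$$\log f_s=h_1\eta_s-\gamma\eta_s^2/2+O(\epsilon|\eta_s|).$$

The marginal density of $\xi_s^\perp$ is $\phi_k$ times the exponential of an $\epsilon$-Lipschitz function, so Lemma A.3 applies to the $w_s$. By (A.2), their function $I$ equals $I_n(1+o(1))$ uniformly on $[0,a_+]$. Since $aI'(a)/I(a)\asymp1$, it follows that $\min(\hat a,1)\to a$.

Given $\xi_s^\perp$, the density of $\eta_s$ is $\phi_1(x)e^{O(\epsilon(1+|x|))}$. Maximal coupling yields i.i.d. standard normal variables $\tilde\eta_s$, independent of all the $\xi_s^\perp$ and common to all replicates. With $\tilde f_s=\exp(h_1\tilde\eta_s-\gamma\tilde\eta_s^2/2)$, they satisfy

$$\mathbb E\big[|f_s-\tilde f_s|+\tilde f_s\mathbb I\{\eta_s\ne\tilde\eta_s\}\mid\xi_s^\perp\big]=O(\epsilon).$$

Here we used $1+\gamma\ge c$, which also makes the $\tilde f_s$ uniformly integrable.

Let $\bar w_s=w_s/\sum_jw_j$. By Jensen's inequality, $\sum_s\bar w_s\tilde f_s$ is bounded away from zero in probability. The center $\check g_S$ corresponds to $\eta=o_{\mathbb P}(1)$, and $\mathbb E\sum_s\bar w_s\tilde f_s\mathbb I\{|\tilde\eta_s|\le r\}\le Cr$. Therefore

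$$\widehat F_b=\frac{\sum_s\bar w_s\tilde f_s\,\mathbb I\{\tilde\eta_s\le0\}}{\sum_s\bar w_s\tilde f_s}+o_{\mathbb P}(1).\tag{A.9}$$

The normalized weights in (A.9) are also within $o_{\mathbb P}(1)$ of $(\varpi_{sb})_s$ in $\ell_1$.

*The cases $a=1$ and $a=0$.* If $a=1$, then $\max_s\bar w_s\to0$. Truncating the $\tilde f_s$ and applying Chebyshev's inequality gives $\widehat F_b\to\Phi(-\sqrt t\,z)$ and $\mathrm{ESS}_b\to\infty$. If $a=0$, a single term dominates (A.9), so $\widehat F_b(1-\widehat F_b)\to0$ and $\mathrm{ESS}_b\to1$.

*The case $0<a<1$.* By Lemma A.3(i), the points $(w_s,\tilde\eta_s)$ converge to a Poisson process with intensity $x^{-1-a}dx\,\phi_1(\eta)d\eta$. Points with $w_s\le x$ contribute at most $Cx^{1-a}+o(1)$ in expectation to $\sum_sw_s\tilde f_s$, so the sums converge as well.

By the Poisson mapping theorem, the limit of the points $(w_s\tilde f_s,\tilde\eta_s)$ has intensity proportional to

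$$x^{-1-a}dx\otimes N(ah_1/\tau_a,1/\tau_a).$$

The second factor gives $(-\infty,0]$ probability $q=\Phi(-\sigma z)$, where $\sigma=a\sqrt{\varrho t/\tau_a}$. The sums over the two half-lines are independent and, up to a common factor, are distributed as $q^{1/a}T_1$ and $(1-q)^{1/a}T_2$. Hence

$$a\operatorname{logit}\widehat F_b\rightsquigarrow\operatorname{logit}\Phi(-\sigma z)+W_a.\tag{A.10}$$

*Independence across replicates.* Suppose still that $0<a<1$, and take two replicates satisfying (A.2). The squared distance between their tilted means is of order $td_g$. This is at least $c\log S$: if $\varrho=1$, then $td_g\asymp\log S$, and otherwise $t\ge c$ by the definition of $\mathcal R$.

By Lemma A.3(ii), the joint limiting intensity of $(w_s,w_s')$ is carried by the two axes. The two Poisson processes are thus independent and arise from different draws. Their marks $\tilde\eta_s$ are consequently independent too. So the pairs $(\widehat F_b,\mathrm{ESS}_b)$ for the two replicates are asymptotically independent. When $a\in\{0,1\}$, the limiting coverage indicators are deterministic for almost every $z$, and independence is automatic.

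Now average over replicates and over pairs of replicates, using the normal limit of the empirical distribution of the $e^\top Z_b$. The first two conditional moments of $\widehat c$ tend to $\Psi(a,\sigma)$ and $\Psi(a,\sigma)^2$. The function $\Psi$ is continuous, since $W_a$ is weakly continuous and there are no atoms at the cutoffs. This proves Theorem 1.

*The safeguard.* If $a=1$, then $\mathrm{ESS}_b\to\infty$ and the limit of $\widehat F_b$ avoids both cutoffs for almost every $z$. Both checks therefore pass for all but a vanishing fraction of replicates.

If $0<a<1$, the limit of $\mathrm{ESS}_b$ is $(\sum_jx_j)^2/\sum_jx_j^2$, where the $x_j$ form a Poisson process with intensity $x^{-1-a}dx$. The Mecke formula gives its mean as

$$1+\int_0^\infty\Big(\int_0^\infty x^{-a}e^{-ux^2}dx\Big)^2\exp\{-\Gamma(1-a/2)u^{a/2}/a\}\,du=\mathcal E(a).$$

The acceptance indicator is at most $\min\{1,(\mathrm{ESS}_b-1)/(E_{\min}-1)\}$. Applying the two-moment argument to this bounded continuous function proves the bound. The case $a=0$ follows from $\mathrm{ESS}_b\to1$. ∎

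### A.6 Proof of Theorem 2

Put $\Lambda(z)=\operatorname{logit}\Phi(z)$ and

$$\Psi_x(a,\sigma)=\mathbb P\{|\Lambda(\sigma\zeta)+W_a|\le ax\}.$$

By symmetry, $\Psi$ is the average of $\Psi_x$ over $x=-\operatorname{logit}\beta_L$ and $x=\operatorname{logit}\beta_U$. We repeatedly use the following elementary fact. If $X$ has an even density that is strictly decreasing on $(0,\infty)$, then $\mathbb P(|X+y|\le r)$ is strictly decreasing in $|y|$ for each $r>0$.

*Monotonicity.* Applied to $X=W_a$, this fact shows that $\Psi$ is strictly decreasing in $\sigma$ for $0<a<1$. The same is immediate for $a=1$.

For $a<a'<1$, the ratio of the density (1) at $a$ to that at $a'$ increases in $|x|$. Hence $|W_a|$ is stochastically decreasing in $a$. For $0<\sigma\le1$, the density of $\Lambda(\sigma\zeta)$ at $\Lambda(z)$ is proportional to

$$\Phi(z)\Phi(-z)\,\phi_1(z/\sigma)/\phi_1(z),$$

which is strictly decreasing in $|z|$. Since the cutoff $ax$ also increases with $a$, the function $\Psi$ is strictly increasing in $a$ for $0<\sigma\le1$. For $\sigma=0$ this follows directly from the stochastic ordering.

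Since $\Psi(1,1)=1-\alpha$ and $\Psi(0,\sigma)=0$, we obtain

$$\{\Psi=1-\alpha\}=\{(a^\circ(\sigma),\sigma):0\le\sigma\le1\},\tag{A.11}$$

where $a^\circ$ is continuous and strictly increasing from $a_*$ to $1$. The root is therefore unique. It is $t=1$ if $\lambda\ge1$, and $t=\lambda/a^\circ(\sqrt\lambda)^2$ otherwise. This proves continuity, part (ii), and all of part (i) except $\omega_S<\omega^\circ$.

*Direction of the error.* We must show that $a^\circ(\sigma)>\sigma$ on $(0,1)$, or equivalently that $\Psi(a,a)<1-\alpha$ for $0<a<1$. For $z\ge0$, write

$$\Lambda(z)=\log\{2\Phi(z)\}-\log\Big\{2\int_0^\infty e^{-zy}\phi_1(y)\,dy\Big\}+\frac{z^2}2 .$$

Each of the first two terms, taken with its sign, is concave, nonnegative and zero at the origin. It follows that $|\Lambda(az)|\ge a^2|\Lambda(z)|$ for all real $z$.

Next, if $E$ is standard exponential and independent of $T_1$, then $\mathbb P(E/T_1>y)=e^{-y^a}$. Thus $(E/T_1)^a$ is again standard exponential. The logistic variable $\Lambda(\zeta)$ is distributed as the log ratio of two independent exponentials, so

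$$a\Lambda(\zeta)+W_a\overset{d}{=}\Lambda(\zeta).$$

Apply the elementary fact first with $X=W_a$ and then with $X=a^2\Lambda(\zeta)$:

$$\begin{aligned}\Psi_x(a,a)&\le\mathbb P\{|a^2\Lambda(\zeta)+W_a|\le ax\}\\&<\mathbb P\{|a^2\Lambda(\zeta)+aW_a|\le ax\}=\mathbb P\{|\Lambda(\zeta)|\le x\}=\Psi_x(1,1).\end{aligned}$$

This completes part (i).

*The search.* Each candidate is determined before its reference sample is drawn. The uniform conditional statement of Theorem 1 therefore gives $\widehat c(\omega,\omega)-H_S(\omega)=o_{\mathbb P}(1)$ at all evaluated points, and also at $\omega_S$ if it belongs to $\Omega$.

It remains to show that $H_S(\omega)\to1-\alpha$ implies $\omega/\omega_S\to1$ along any sequence. Put $a=\min(1,\sqrt{\lambda/t})$ and $\sigma=\sqrt{\min(\lambda,t)}$. Every limit point of $(a,\sigma)$ belongs to (A.11). If its second coordinate is below one, then eventually $\sigma^2=\lambda$ and $\omega/\omega_S=a^\circ(\sigma)^2/a^2\to1$. Otherwise $t\to1$ and $\liminf\lambda\ge1$, which gives the same conclusion. ∎

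### A.7 Proof of Theorem 3

Work conditionally on data satisfying Lemma A.1 and (A.3). Let $A$ be the $n\times d$ matrix with rows $\sqrt{\omega_{\rm ref}/n}\,\psi_i^\top J^{-1/2}$, and put $t=\omega_{\rm ref}/\omega^\circ$. By (A.2), $\|A^\top A-t\Sigma\|\to0$. Taylor's theorem and (A.3) give

$$\omega_{\rm ref}L_{1\cdot}=\text{const}+A\xi+r(\xi),\qquad|r(\xi)|^2\le Cn|\theta-\theta^\dagger|^4\le C(d+|\xi|^2)^2/n .$$

By Lemma A.2, $\mathbb E|r|^2\to0$, and there is a coupling with $\zeta\sim N(0,I_d)$ such that $\mathbb E|\xi-\zeta|^2\to0$. Thus $\omega_{\rm ref}L_{1\cdot}$ equals a constant plus $A\zeta$, up to an error whose Euclidean norm tends to zero in $L^2$. Consequently

$$\|\mathcal K\|\le C,\qquad\operatorname{tr}\mathcal K\sim td_g,\qquad\operatorname{tr}\mathcal K^2\le Cd.$$

We also have $F_{\omega_{\rm ref},\mathbf 1}(g(\theta))-\Phi(e^\top\zeta)\to0$ in $L^2$. For any scalar random variable $f$, $|\mathbb E[fA\zeta]|\le\|A\|(\mathbb Ef^2)^{1/2}$. Hence (A.5) and Gaussian integration by parts give

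$$\mu=A\,\mathbb E[\{2\Phi(e^\top\zeta)-1\}\zeta]+o(1)=Ae/\sqrt\pi+o(1).$$

It follows that $\pi|\mu|^2=t+o(1)$. Proposition 1 gives $\operatorname{Var}U\le C(1/S+d/S^2)\to0$, so $\widehat\omega/\omega^\circ\to1$.

On the scale of $e^\top\xi$, the sample quantiles converge to $z_\beta$. The reported endpoints are therefore

$$g(\bar\theta)+\{z_\beta+o_{\mathbb P}(1)\}\big(\dot g^\top J^{-1}VJ^{-1}\dot g/n\big)^{1/2}.$$

The central limit theorem for $g(\bar\theta)$ completes the proof. ∎

### A.8 Proof of Theorem 4

*The distributions.* Split the coordinates into two blocks of sizes $k_1=\lfloor d/2\rfloor$ and $k_2=d-k_1$. Each observation chooses a block with probability $1/2$. Its covariate is $N(0,2I)$ in that block and zero in the other. Its response is $x^\top\theta^\dagger$ plus Gaussian noise, of variance $1$ for the first block and $\varsigma^2$ for the second. For the loss $(y-x^\top\theta)^2/2$, we have $J=I$ and $V=\operatorname{diag}(I,\varsigma^2I)$.

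Under hypothesis $j\in\{1,2\}$, draw $u$ uniformly from the unit sphere of block $j$. Put $g(\theta)=u^\top\theta$ and $\theta^\dagger=\vartheta u$, with $\vartheta\sim N(0,1)$ independent. Rotating covariates and parameters by an orthogonal matrix with first row $u^\top$ turns $g$ into $\theta_1$ and leaves the input of the rule unchanged. Let $\mathcal P_n$ consist of these rotated distributions.

The target is $\omega^\circ=1$ under the first hypothesis and $\varsigma^{-2}$ under the second. The corresponding ranges of successful outputs are disjoint, so it suffices to bound the average error of a test between the hypotheses.

*The information available.* Let $X$ be the design matrix and $\widehat\theta$ the least-squares estimate. A draw at any rate $\omega_s$ can be written as

$$\widehat\theta+\Delta_s/\sqrt{n\omega_s},$$

where, given the data, the $\Delta_s$ are i.i.d. $N(0,n(X^\top X)^{-1})$. Let $\mathcal O$ comprise $X$, the least-squares residuals and all the $\Delta_s$. Its law does not depend on $j$, $u$ or $\vartheta$. Even with adaptively chosen rates, the input of the rule is a function of its own randomization and of

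$$\mathcal O,\qquad u^\top\widehat\theta,\qquad(u^\top\Delta_s)_{s\le S}.$$

With probability tending to one, $\|n(X^\top X)^{-1}-I\|\le C\sqrt{d/n}$. Given $X$, the error $\widehat\theta-\theta^\dagger$ is independent of the residuals, because each block is a homoskedastic Gaussian regression. Given $(\mathcal O,u)$, the variable $u^\top\widehat\theta$ is therefore $N(0,1+O(1/n))$. At a total variation cost of $o(1)$, we may replace it by an independent standard normal variable.

Let $A_j$ be the $S\times k_j$ matrix formed by the block-$j$ coordinates of the $\Delta_s$, and put $\Gamma_j=A_jA_j^\top/k_j$. Given $\mathcal O$, the vector $A_ju$ is distributed as $\Gamma_j^{1/2}$ times the first $S$ coordinates of a uniform point on the sphere of radius $\sqrt{k_j}$. These coordinates are within $2(S+3)/(k_j-S-3)=o(1)$ of $N(0,I_S)$ in total variation (Diaconis and Freedman, 1987). The problem thus reduces to testing $N(0,\Gamma_1)$ against $N(0,\Gamma_2)$.

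*The testing bound.* On the event for $X$ above, Gaussian fourth moments give

$$\mathbb E\big[\|\Gamma_j-I\|_F^2\mid X\big]\le C(S^2/d+Sd/n)\le CS^2/d .$$

Since $S/d\to0$, the eigenvalues of both $\Gamma_j$ lie in $[1/2,2]$ with probability tending to one. The Kullback–Leibler divergence between the two normal laws is then at most $C\|\Gamma_1-\Gamma_2\|_F^2$. By the Bretagnolle–Huber inequality, the average error of any test is at least $\frac14e^{-\mathrm{KL}}$. Averaging over $\mathcal O$ and applying Jensen's inequality gives the bound $\frac14\exp(-CS^2/d)-o(1)$. ∎
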